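# A Comparison of Optimum and Fixed Shifts in the Calculation of Several Characteristic Roots of a Real Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

Let $A$ be a real symmetric matrix. The method of optimum $\alpha$ of Hestenes and Karush is the simplest case of the restarted Lanczos process that retains $p$ approximate characteristic vectors and uses the discarded roots as shifts. This process is compared with shifted power iterations, in exact arithmetic, from a common initial vector and at equal numbers of multiplications by $A$. After every cycle its $j$th approximate root, $j\le p$, is at least as accurate as the one obtained by iterating the first $j$ Krylov vectors with any constant shift whatever. If the competing shifts are not less than the greatest root, they may vary, and $p$ vectors may be iterated. In particular, the method of optimum $\alpha$ is never behind the method of fixed $\alpha$ when $0<\alpha\le 1/M$, where $M$ is the spread of the roots. The constant $1$ cannot be increased. Examples show that interior shifts cannot in general be allowed either to vary or to use an additional vector.

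## I. Introduction

To minimize the Rayleigh quotient $\mu(x)=(Ax,x)/(x,x)$, Hestenes and Karush¹ iterate the operation

$$\bar x=x-\alpha\,[Ax-\mu(x)x].$$

In their method of fixed $\alpha$ the step is $\alpha=\beta/M$, where $M$ is the spread of the characteristic roots of $A$. In their method of optimum $\alpha$ it is chosen to minimize $\mu(\bar x)$. They point out that the second choice is known to be better only while the two methods stand at the same vector, and they suggest that the first may be preferable for matrices of high order. The first also yields several roots at once, through the subspaces

$$\mathcal A_m(x)=\operatorname{span}(x,Ax,\dots,A^{m-1}x)$$

attached to its iterates. They found no equally simple extension of the second.

Such an extension has since become standard. One computes the roots of $A$ relative to $\mathcal A_{p+s}(x)$, that is, the Ritz values, keeps the lowest $p$, and applies the other $s$ to $x$ as shifts. We call this the *optimum process*. For $p=s=1$ it is the method of optimum $\alpha$, and for $p=1$ it is the method of Karush.² In general it is the implicitly restarted Lanczos method with exact shifts, or thick-restart Lanczos method.³

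We ask whether, on a given matrix and from a given vector, this process can be overtaken in any of its $p$ roots by an iteration that makes no such optimum choice.

Let $\lambda_1<\dots<\lambda_r$ be the roots represented in the initial vector $x^0$. Let $\nu_{j,m}(x)$ be the $j$th root relative to $\mathcal A_m(x)$, counted from below. Let $\theta_j^k$ be the $j$th root found by the optimum process after $k$ cycles, in which $N$ shifts have been used altogether. We prove, for $j=1,\dots,p$, that

$$\theta^k_j\le \nu_{j,j}\big((\sigma-A)^{N+p-j}x^0\big)\qquad\text{for every real }\sigma, \tag{1}$$

$$\theta^k_j\le \nu_{j,p}\big((\sigma_1-A)\cdots(\sigma_N-A)x^0\big)\qquad\text{whenever all }\sigma_i\ge\lambda_r . \tag{2}$$

Each side of each inequality is an upper bound for $\lambda_j$ and costs $N+p$ multiplications by $A$. The shift in (1) may lie among the roots, and may be chosen afterwards, separately for each $j$, with full knowledge of $A$ and $x^0$. Inequality (2) covers the method of fixed $\alpha$ for $\beta\le1$. For every $\beta>1$ that method can win.

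The earlier comparisons known to us concern a single step or a worst case. The closest are those of Knyazev and Skorokhodov⁴ for $p=s=1$. They obtain the convergence factor of the best constant shift once $\mu(x^0)<\lambda_2$, and that of the shift $\lambda_r$ from an arbitrary start. Sharp worst-case bounds are also known for the preconditioned method and for the minimization of strongly convex functions.⁵ Bounds of this kind do not say which of two methods is ahead in a given problem. The tools used below, Gauss quadrature and the signs of divided differences, are classical.

¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47**, 45–61 (1951); see especially section VIII.

² W. Karush, Pacific J. Math. **1**, 233–248 (1951).

³ D. C. Sorensen, SIAM J. Matrix Anal. Appl. **13**, 357–385 (1992); D. Calvetti, L. Reichel, and D. C. Sorensen, Electron. Trans. Numer. Anal. **2**, 1–21 (1994); K. Wu and H. Simon, SIAM J. Matrix Anal. Appl. **22**, 602–616 (2000).

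⁴ A. V. Knyazev, Computation of eigenvalues and eigenvectors in mesh problems (1986; English translation, arXiv:2612.00465), sections 1.1–1.3; A. V. Knyazev and A. L. Skorokhodov, Linear Algebra Appl. **154–156**, 245–257 (1991).

⁵ K. Neymeyr, arXiv:1108.2365; E. de Klerk, F. Glineur, and A. B. Taylor, arXiv:1606.09365.

## II. Properties of Relative Roots and Divided Differences

We write

$$x^0=a_1y_1+\dots+a_ry_r,\qquad a_l\ne0,\quad Ay_l=\lambda_ly_l,$$

with orthonormal $y_l$, and we work in the space spanned by these vectors. The following standard facts will be used.⁶

(a) Let $\kappa_1\le\kappa_2\le\cdots$ be the roots relative to a subspace $\mathcal B$. The roots $\kappa'_h$ relative to a subspace of codimension $s$ in $\mathcal B$ satisfy

$$\kappa_h\le\kappa_h'\le\kappa_{h+s}.$$

In particular, $\kappa_j\ge\tau$ if $\mu\ge\tau$ on a subspace of codimension $j-1$ in $\mathcal B$.

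(b) Suppose that $\mathcal A_m(x)$ has dimension $m$. Its relative roots $\theta_1,\dots,\theta_m$ are distinct, and there are weights $w_h>0$ such that

$$(f(A)x,x)=\sum_{h=1}^m w_hf(\theta_h)$$

for all polynomials $f$ of degree at most $2m-1$. Conversely, if such a formula holds with $m$ distinct nodes and positive weights, then $\mathcal A_m(x)$ has dimension $m$ and the nodes are its relative roots.

(c) If $r=m+1$ and $x$ has nonzero components along all the $y_l$, then $\lambda_h<\nu_{h,m}(x)<\lambda_{h+1}$ for $h=1,\dots,m$.

We denote by $f[u_0,\dots,u_d]$ the divided difference of order $d$. A node may occur $t$ times if $f$ has $t-1$ continuous derivatives. For smooth $f$ the difference equals $f^{(d)}/d!$ at some point between the extreme nodes. If $Z$ and $U$ are lists of nodes, the divided difference of $\lambda\mapsto f[Z,\lambda]$ on $U$ is $f[Z,U]$. Also

$$\big((\lambda-u_0)f\big)[u_0,u_1,\dots,u_d]=f[u_1,\dots,u_d]. \tag{3}$$

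**Lemma 2.1.** *Let $n\ge1$, and put*

$$F^+(\lambda)=\max(\lambda-\sigma,0)^{2n},\qquad F^-(\lambda)=\max(\sigma-\lambda,0)^{2n}.$$

*If $d\le2n+1$ and no node occurs more than $2n$ times, then*

$$F^+[u_0,\dots,u_d]\ge0,\qquad(-1)^dF^-[u_0,\dots,u_d]\ge0 .$$

The function $F^+$ and its first $2n-1$ derivatives are continuous and nonnegative, and the last of these is nondecreasing and convex. Its convolution with a smooth nonnegative kernel of compact support therefore has nonnegative derivatives of all orders up to $2n+1$, and hence nonnegative divided differences of these orders. Let the kernel shrink to a unit mass at $0$. The first $2n-1$ derivatives converge, and the difference in question involves no others. The assertion on $F^-$ follows by reflection.⁷

⁶ B. N. Parlett, The Symmetric Eigenvalue Problem (1980); G. H. Golub and G. Meurant, Matrices, Moments and Quadrature with Applications (2010).

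⁷ For $d=2n+1$ the lemma is the positivity of B-splines: H. B. Curry and I. J. Schoenberg, J. Analyse Math. **17**, 71–107 (1966).

## III. The Optimum Process

Let $p,s_1,s_2,\dots$ be positive integers. In the $i$th cycle we find the roots

$$\theta_1^i<\dots<\theta^i_{p+s_i}$$

relative to $\mathcal A_{p+s_i}(x^{i-1})$, and form

$$x^i=\pi_i(A)x^{i-1},\qquad \pi_i(\lambda)=\prod_{h>p}(\theta^i_h-\lambda).$$

The zeros of $\pi_i$ are the *shifts* of the cycle. We consider $k$ cycles and put

$$N_i=s_1+\dots+s_i,\qquad N=N_k .$$

Every shift exceeds $\lambda_p$, so the components along $y_1,\dots,y_p$ are never lost. If some $\mathcal A_{p+s_i}(x^{i-1})$ has less than its full dimension, it is invariant, and the process ends with the exact values of $\lambda_1,\dots,\lambda_p$. There is then nothing to compare. We assume henceforth that this does not occur in the first $k$ cycles. In particular $r\ge p+1$.

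For a polynomial $f$ write $\langle f\rangle_i=(f(A)x^i,x^i)$. Let $w^i_h$ be the weights that (b) assigns to the $i$th cycle, and for any function $f$ put

$$Q_i(f)=\sum_{h=1}^{p+s_i}w^i_hf(\theta^i_h),\qquad K_i(f)=Q_i(\pi_i^2f).$$

Thus $Q_i(f)=\langle f\rangle_{i-1}$ for polynomials of degree at most $2(p+s_i)-1$. The sum $K_i$ involves only the $p$ retained roots.

**Lemma 3.1.** *For polynomials of degree at most $2p-1$ we have $K_i(f)=\langle f\rangle_i$. Furthermore, for $1\le i\le k$ and $h\le p$,*

$$\theta^k_h\le\theta^i_h,\qquad\text{and}\qquad \theta^k_h\ge\theta^i_{h-(N-N_i)}\quad\text{if }h>N-N_i . \tag{4}$$

For such a polynomial, $\langle f\rangle_i=\langle\pi_i^2f\rangle_{i-1}=Q_i(\pi_i^2f)$. By (b), the numbers $\theta^i_1,\dots,\theta^i_p$ are therefore the roots relative to $\mathcal A_p(x^i)$. This subspace has codimension $s_{i+1}$ in the subspace of the next cycle, so (a) gives

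$$\theta_h^{i+1}\le\theta^i_h\le\theta^{i+1}_{h+s_{i+1}},\qquad h\le p .$$

Repeated use of these inequalities yields (4).

When $p=s_i=1$, the lemma shows that $x^i$ minimizes $\mu$ in the plane of $x^{i-1}$ and $Ax^{i-1}$. Up to a scalar factor it is the iterate of the method of optimum $\alpha$.

## IV. General Comparison Formula

Fix $j\le p$. Let $q$ be a polynomial of degree less than $p$ that vanishes at $\theta^k_1,\dots,\theta^k_{j-1}$, and put

$$\tau=\theta^k_j,\qquad W(\lambda)=(\lambda-\tau)\,q(\lambda)^2 .$$

If $S$ is a polynomial and $u=q(A)S(A)x^0\ne0$, then

$$\mu(u)\ge\tau\quad\text{if and only if}\quad\langle WS^2\rangle_0\ge0 . \tag{5}$$

We shall express the last quantity by means of the sums $Q_i$.

Two properties of $W$ will be needed. First, $W\ge0$ at every node of $Q_k$. Second, if $g$ is nondecreasing on an interval containing $\lambda$ and $\tau$, then

$$W(\lambda)g(\lambda)\ge W(\lambda)g(\tau). \tag{6}$$

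Let $Z_i$ be the list of the shifts of the $i$th cycle, each written twice, in decreasing order.

**Lemma 4.1.** *We have $\langle W\rangle_i\ge0$ for $i=0,\dots,k$. If $1\le i\le k$, $Z_i=(z_1,\dots,z_{2s_i})$, and*

$$R(\lambda)=\sum_{d=0}^{2s_i-1}c_d\prod_{a\le d}(z_a-\lambda),\qquad c_d\ge0, \tag{7}$$

*then $Q_i(WR)\ge0$.*

By (4), every shift exceeds $\tau$, so $W\ge0$ at the shifts. Since the $z_a$ decrease, each product in (7) is nonnegative at each shift. Hence the shifts contribute nonnegative terms to $Q_i(WR)$.

The retained roots and $\tau$ lie below all the $z_a$. In that range the function

$$g(\lambda)=\frac{R(\lambda)}{\pi_i(\lambda)^2}=\sum_d\frac{c_d}{\prod_{a>d}(z_a-\lambda)}$$

is nonnegative and nondecreasing. From (6) and lemma 3.1,

$$Q_i(WR)\ge K_i(Wg)\ge g(\tau)K_i(W)=g(\tau)\langle W\rangle_i . \tag{8}$$

Taking $R=1$ we find $\langle W\rangle_{i-1}\ge\pi_i(\tau)^{-2}\langle W\rangle_i$. Since $\langle W\rangle_k=K_k(W)\ge0$, the first assertion follows by descending induction. The second then follows from (8).

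Now let $f$ have $2N-2$ continuous derivatives. Define

$$f_0=f,\qquad f_i(\lambda)=f[Z_1,\dots,Z_i,\lambda],\qquad i=1,\dots,k-1 .$$

Let $R_if$ be the polynomial of degree less than $2s_i$ that interpolates $f_{i-1}$ on $Z_i$. By Newton's formula,

$$f_{i-1}=R_if+\pi_i^2f_i . \tag{9}$$

We introduce the linear functional

$$T(f)=\sum_{i=1}^{k-1}Q_i(W\,R_if)+Q_k(Wf_{k-1}). \tag{10}$$

**Lemma 4.2.** *If $F$ is a polynomial and $WF$ has degree at most $2(N+p)-1$, then $\langle WF\rangle_0=T(F)$.*

The polynomial $W\,R_iF$ has degree less than $2(p+s_i)$. Hence (9) gives

$$\langle WF_{i-1}\rangle_{i-1}=Q_i(W\,R_iF)+\langle WF_i\rangle_i,\qquad i=1,\dots,k-1 .$$

The polynomial $WF_{k-1}$ has degree at most $2(p+s_k)-1$, so $\langle WF_{k-1}\rangle_{k-1}=Q_k(WF_{k-1})$. Adding these equations proves the lemma.

**Lemma 4.3.** *Suppose that $(-1)^df[u_0,\dots,u_d]\ge0$ for all $d\le2N-2$ and all nodes in $[\lambda_1,\lambda_r]$. Then $T(f)\ge0$.*

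For $i<k$, Newton's form of $R_if$ is (7) with

$$c_d=(-1)^df[Z_1,\dots,Z_{i-1},z_1,\dots,z_{d+1}].$$

The order of this difference is $2N_{i-1}+d$, which has the parity of $d$. Thus $c_d\ge0$, and lemma 4.1 applies. In the last term of (10), each value of $f_{k-1}$ is a difference of the even order $2N_{k-1}$, and $W\ge0$ at the nodes. Every term of (10) is therefore nonnegative.

## V. Comparison with the Method of Fixed $\alpha$

**Theorem 5.1.** *Let $\sigma_1,\dots,\sigma_N\ge\lambda_r$, and put $y=(\sigma_1-A)\cdots(\sigma_N-A)x^0$. Then*

$$\lambda_j\le\theta^k_j\le\nu_{j,p}(y),\qquad j=1,\dots,p .$$

The first inequality follows from (a). The vector $y$ has at least $r-1\ge p$ nonzero components, so $\mathcal A_p(y)$ has dimension $p$.

Let $F=\prod(\sigma_i-\lambda)^2$. For $\lambda\le\lambda_r$ we have $(-1)^dF^{(d)}\ge0$ for every $d$. Lemmas 4.2 and 4.3 give $\langle WF\rangle_0\ge0$ for every polynomial $q$ admitted in section IV. The corresponding vectors $q(A)y$ form a subspace of codimension $j-1$ in $\mathcal A_p(y)$, and by (5) we have $\mu\ge\tau$ on it. The theorem follows from (a).

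A step of the method of fixed $\alpha$ may be written

$$\bar x=\alpha(\sigma-A)x,\qquad \sigma=\mu(x)+1/\alpha . \tag{11}$$

If $0<\alpha\le1/M$, then $\sigma\ge\lambda_1+M\ge\lambda_r$. We obtain the following result.

**Theorem 5.2.** *Let $y$ be the $N$th iterate from $x^0$ in the method of fixed $\alpha$, with $0<\alpha\le1/M$. Then $\theta^k_j\le\nu_{j,p}(y)$ for $j=1,\dots,p$. In particular, for every $N$, the Rayleigh quotient after $N$ steps of the method of optimum $\alpha$ does not exceed $\mu(y)$.*

Hestenes and Karush estimate $\lambda_j$ by $\mu(z_j(y))$, where $z_1(y),z_2(y),\dots$ are obtained by orthogonalizing $y,Ay,\dots$. Their theorem 11.4 states that the partial sums of these estimates are upper bounds for the partial sums of the roots. The optimum process always falls between the two.

**Corollary.** *Under the hypotheses of theorem 5.2, for $j\le p$,*

$$\sum_{h\le j}\lambda_h\le\sum_{h\le j}\theta^k_h\le\sum_{h\le j}\mu(z_h(y)).$$

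Indeed, the last sum is the trace of $A$ relative to $\mathcal A_j(y)$, and $\nu_{h,p}(y)\le\nu_{h,j}(y)$ by (a).

## VI. Comparison with an Arbitrary Constant Shift

When $\sigma$ lies among the roots, lemma 4.3 does not apply to $(\sigma-\lambda)^{2n}$. We split this function into the parts $F^-$ and $F^+$ of lemma 2.1. The first part is covered by lemma 4.3. The second requires a divided difference of order $2p$ to be nonnegative, although in the last cycles lemma 2.1 may reach only a lower order. The next lemma reduces the order, and it is here that the second inequality of (4) enters.

**Lemma 6.1.** *Let $b\ge1$ be an integer. Let $f$ be continuously differentiable, and suppose that its divided differences of orders $0,\dots,b$, with no node occurring more than twice, are nonnegative. Let $u_1\ge\dots\ge u_e$, with no value occurring more than twice, and let $t$ differ from all the $u_a$. Let $v_1,\dots,v_m$ be numbers such that $e-b\le m\le e$ and*

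$$v_a\le u_a\quad(1\le a\le m),\qquad v_a\ge u_{a+b}\quad(1\le a\le e-b).$$

*Then*

$$\Big(f\prod_{a=1}^m(\lambda-v_a)\Big)[u_1,\dots,u_e,t]\ge0 .$$

We use induction on $m$. If $m=0$, then $e\le b$, and the assertion is a hypothesis. Let $m\ge1$, and put $g=f\prod_{a\ge2}(\lambda-v_a)$.

Suppose first that $e\le b$. Writing $\lambda-v_1=(\lambda-u_1)+(u_1-v_1)$ and using (3), we find that the difference equals

$$g[u_2,\dots,u_e,t]+(u_1-v_1)\,g[u_1,\dots,u_e,t].$$

Since $v_{a+1}\le u_{a+1}\le u_a$, and no lower bounds are required, the induction hypothesis applies to both terms.

Suppose next that $e>b$. Then $u_{1+b}\le v_1\le u_1$, so $\lambda-v_1$ is a convex combination of $\lambda-u_1$ and $\lambda-u_{1+b}$. By (3), the difference is a convex combination of two differences $g[u_1',\dots,u'_{e-1},t]$, where the list $u'$ results from deleting either $u_1$ or $u_{1+b}$. In both cases

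$$v_{a+1}\le u_{a+1}\le u'_a,\qquad v_{a+1}\ge u_{a+1+b}=u'_{a+b}$$

for the required values of $a$. The induction hypothesis again applies, and the lemma is proved.

For the rest of the section we take

$$n=N+p-j,\qquad q(\lambda)=\prod_{h<j}(\lambda-\theta^k_h).$$

Then $W$ is monic of degree $2j-1$. Since $n\ge N$, the functional $T$ is defined on $F^+$ and $F^-$.

**Lemma 6.2.** *For $1\le i\le k-1$ we have $Q_{i+1}(WF_i^+)\ge K_i(WF_i^+)$.*

Put $D=N-N_i$ and $n_i=n-N_i=D+p-j$, so that $n_i\ge1$. We apply lemma 6.1 with

$$f=F_i^+,\qquad b=2n_i+1,\qquad e=2p,\qquad m=2j-1,$$

$$u_a=\theta^i_{\,p+1-\lceil a/2\rceil},\qquad v_a=\theta^k_{\,j-\lfloor a/2\rfloor}.$$

The $u_a$ are the retained roots of the $i$th cycle, each taken twice, and the $v_a$ are the zeros of $W$. We check the hypotheses.

A difference of $f$ of order at most $b$, with at most double nodes, is a difference of $F^+$ of order at most $2N_i+b=2n+1$. No node occurs in it more than $2N_i+2\le2n$ times. It is nonnegative by lemma 2.1. Next, $e-b=2j-2D-1\le m\le e$. Finally, (4) gives

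$$v_a\le\theta^i_{\,j-\lfloor a/2\rfloor}\le u_a\quad(a\le m),\qquad v_a\ge\theta^i_{\,j-\lfloor a/2\rfloor-D}=u_{a+b}\quad(a\le e-b).$$

Now let $H$ be the polynomial of degree less than $2p$ that interpolates $Wf$ on $u_1,\dots,u_{2p}$. For $t$ different from these nodes, lemma 6.1 gives

$$W(t)f(t)-H(t)=(Wf)[u_1,\dots,u_{2p},t]\ \prod_{h\le p}(t-\theta^i_h)^2\ \ge0 .$$

At the nodes themselves the left side vanishes. Consequently

$$Q_{i+1}(Wf)\ge Q_{i+1}(H)=\langle H\rangle_i=K_i(H)=K_i(Wf),$$

which is the assertion.

**Theorem 6.1.** *For every real $\sigma$ and every $j=1,\dots,p$,*

$$\lambda_j\le\theta^k_j\le\nu_{j,j}\big((\sigma-A)^{N+p-j}x^0\big).$$

Let $y=(\sigma-A)^nx^0$. This vector has at least $r-1\ge j$ nonzero components, so $\mathcal A_j(y)$ has dimension $j$ and $q(A)y\ne0$. Since $\nu_{j,j}(y)$ is the maximum of $\mu$ on $\mathcal A_j(y)$, it suffices by (5) to show that $\langle WF\rangle_0\ge0$ for

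$$F=(\sigma-\lambda)^{2n}=F^++F^- .$$

The degree of $WF$ is $2(N+p)-1$. By lemma 4.2,

$$\langle WF\rangle_0=T(F^+)+T(F^-),$$

and $T(F^-)\ge0$ by lemmas 2.1 and 4.3.

To treat $F^+$ we obtain from (9)

$$Q_i(W\,R_iF^+)=Q_i(WF^+_{i-1})-K_i(WF^+_i).$$

Substituting in (10) and regrouping,

$$T(F^+)=Q_1(WF^+)+\sum_{i=1}^{k-1}\big\{Q_{i+1}(WF_i^+)-K_i(WF^+_i)\big\}.$$

Each term in braces is nonnegative by lemma 6.2. Since $F^+$ is nonnegative and nondecreasing, (6) and lemma 4.1 give

$$Q_1(WF^+)\ge F^+(\tau)\langle W\rangle_0\ge0 .$$

Hence $T(F^+)\ge0$, and the theorem is proved.

The case $j=1$ deserves a separate statement.

**Corollary.** *The lowest root found by the optimum process satisfies*

$$\theta^k_1\le\inf_\sigma\ \mu\big((\sigma-A)^{N+p-1}x^0\big).$$

*In particular, $N$ steps of the method of optimum $\alpha$ give a Rayleigh quotient no greater than that given by $N$ steps of the power method with any constant shift.*

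## VII. Rate of Convergence

By theorem 6.1, every upper estimate for its right side is also an estimate for the optimum process. We record one. Let $P$ be the projection on the span of $y_1,\dots,y_j$. It is one-to-one on $\mathcal A_j(x^0)$, since a nonzero polynomial of degree less than $j$ cannot vanish at $\lambda_1,\dots,\lambda_j$. We may therefore put

$$C_j=\max_{0\ne u\in\mathcal A_j(x^0)}\frac{|u-Pu|}{|Pu|},\qquad \eta_j=\frac{\lambda_r-\lambda_{j+1}}{\lambda_r+\lambda_{j+1}-2\lambda_j}.$$

**Theorem 7.1.** *For $j=1,\dots,p$,*

$$\theta^k_j-\lambda_j\le(\lambda_r-\theta^k_j)\,C_j^2\,\eta_j^{\,2(N+p-j)} .$$

Take $\sigma=(\lambda_{j+1}+\lambda_r)/2$, $n=N+p-j$, and $t=C_j\eta_j^n$. We have $\sigma-\lambda_l\ge\sigma-\lambda_j$ for $l\le j$, and $|\sigma-\lambda_l|\le\eta_j(\sigma-\lambda_j)$ for $l>j$. Hence every $v$ in $(\sigma-A)^n\mathcal A_j(x^0)$ satisfies $|v-Pv|\le t|Pv|$. For $v\ne0$ it follows that

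$$\mu(v)\le\frac{\lambda_j+t^2\lambda_r}{1+t^2}.$$

By theorem 6.1 the same bound holds for $\theta_j^k$, and this is the stated inequality.

For the method of optimum $\alpha$ we thus have the factor $\eta_1$ of the best constant shift from the first step on, without the restriction $\mu(x^0)<\lambda_2$ mentioned in section I. For long cycles the estimate is not claimed to be sharp.

## VIII. Limits of the Comparison

We first show that the bound on $\alpha$ in theorem 5.2 is exact. If $r=p+2$ and all $s_i=1$, then by (c) no shift of the optimum process is a root of $A$ represented in $x^0$. No component is ever lost, and

$$\theta_j^k>\lambda_j\qquad\text{for all }k\text{ and all }j\le p. \tag{12}$$

**Theorem 8.1.** *Let $\beta>1$ and $p\ge1$. There are a matrix of order $p+2$ and a vector $x^0$ such that the second iterate $y$ of the method of fixed $\alpha$, with $\alpha=\beta/M$, satisfies $\nu_{j,p}(y)=\lambda_j$ for all $j\le p$. The optimum process with all $s_i=1$ satisfies (12).*

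Put $\gamma=1/\beta$. Choose $\delta$ in $(\gamma,1)$ so near to $\gamma$ that

$$\frac{\delta-\gamma}{(1-\delta)^2}<1-\gamma .$$

Take a diagonal matrix with roots

$$0=\lambda_1<\dots<\lambda_{p+1}=\delta<\lambda_{p+2}=1,$$

so that $M=1$ and $1/\alpha=\gamma$. Since $0<\delta-\gamma<\delta$, we can choose nonzero $a_1,\dots,a_{p+1}$ such that the mean of $\lambda_1,\dots,\lambda_{p+1}$ with weights $a_l^2(1-\lambda_l)^2$ is $\delta-\gamma$. Their mean with weights $a_l^2$ is then at most $(\delta-\gamma)/(1-\delta)^2$, and so is less than $1-\gamma$. We can therefore choose $a_{p+2}\ne0$ so that $\mu(x^0)=1-\gamma$.

By (11) the first shift is $1$. The next Rayleigh quotient is $\delta-\gamma$, so the second shift is $\delta$. Hence $y$ has nonzero components along $y_1,\dots,y_p$ and no others. This proves the theorem.

The same device shows that constancy is exactly the property of the shifts needed in theorem 6.1.

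**Theorem 8.2.** *Let $p\ge1$, let all $s_i=1$, and let $\sigma_1,\dots,\sigma_k$ be real. The inequality*

$$\theta^k_p\le\nu_{p,p}\big((\sigma_1-A)\cdots(\sigma_k-A)x^0\big)$$

*holds for all $A$ and $x^0$ for which both sides are defined if and only if $\sigma_1=\dots=\sigma_k$.*

Sufficiency is theorem 6.1 with $j=p$. If two of the shifts differ, take them as the two greatest roots of a matrix of order $p+2$ whose other roots are distinct and lie below all the shifts. Let $x^0$ have all components nonzero. The right side is then $\lambda_p$, and the inequality contradicts (12).

Finally, one might hope to combine the arbitrary shift of (1) with the larger subspace of (2). This is not possible.

**Theorem 8.3.** *For $p=k=2$ and $s_1=s_2=1$, there are a matrix $A$, a vector $x^0$, and a shift $\sigma$ such that $\nu_{1,2}\big((\sigma-A)^2x^0\big)<\theta_1^k$.*

Take $\sigma=0$ and

$$A=\begin{pmatrix}-1&0&0&1\\0&0&0&-\tfrac12\\0&0&1&1\\1&-\tfrac12&1&0\end{pmatrix},\qquad x^0=(1,4,1,0).$$

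Then

$$Ax^0=(-1,0,1,0),\qquad A^2x^0=(1,0,1,0),\qquad A^3x^0=(-1,0,1,2).$$

The first cycle takes place in the space of the first three coordinates, with relative roots $-1,0,1$. It gives $x^1=(2,4,0,0)$. Since $Ax^1=(-2,0,0,0)$ and $A^2x^1=(2,0,0,-2)$, the second cycle takes place in the space of coordinates $1,2,4$. On that space $A+1.7I$ has leading minors $0.7$, $1.19$, and $0.148$, so $\theta^k_1>-1.7$.

On the other hand, $\mathcal A_2(A^2x^0)$ contains

$$\tfrac52A^2x^0-\tfrac32A^3x^0=(4,0,1,-3),$$

whose Rayleigh quotient is $-45/26<-1.7$. This proves the theorem.

## IX. Concluding Remarks

The order of the matrix plays no part in the comparison of the two methods of gradients. For $\beta\le1$ the method of optimum $\alpha$ is never behind, whatever the order. For every $\beta>1$ it can be overtaken on a matrix of order three. By theorem 6.1, the method of fixed $\alpha$ can gain this lead only because its shift $\mu+1/\alpha$ changes from step to step; no frozen value of that shift would do so. The different behavior of the method for $\beta>2$, where it ceases to converge, is studied by Lu, Diakonikolas, and Wang.⁸

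Replacing $A$ by $-A$ gives the corresponding results for the greatest roots. They apply also to $Ax=\lambda Bx$ with $B$ positive definite, if one uses the operator $B^{-1}A$ and the inner product $(Bx,y)$.

The theorems compare approximate roots, in exact arithmetic, for processes generated by a single initial vector. They make no assertion about the angles of the approximate vectors, about rounding errors, or about block methods started from several independent vectors.

⁸ Q. Lu, J. Diakonikolas, and P. Wang, Parameter-free Riemannian gradient methods for computing both extremal eigenvectors, arXiv:2612.34026.
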